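# THE FASTEST COVERING REVERSIBLE WALK ON A GRAPH, AND LOCAL VISITING SCHEMES FOR PRODUCT CHAINS

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 60J10, 05C81, 90C25.

*Key words and phrases.* Cover time, visiting scheme, Gaussian free field, product Markov chain.

**Abstract.** We ask how fast a reversible Markov chain moving along the edges of a given connected graph can visit all $n$ vertices, from the worst starting point. The least expected cover time agrees with the value of an explicit convex program. This holds up to a universal factor on every graph, and up to a factor $1+o(1)$ whenever the optimum is of larger order than the squared diameter, in particular for diameter $o(\sqrt{n\log n})$. A randomized polynomial time algorithm finds edge weights with the same guarantees. On edge-transitive graphs the simple random walk already has them.

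As an application we determine, up to universal factors, the cost of a locally moving reversible visiting scheme for a product of lazy reversible chains.

## 1. Introduction, background

A sampler on a product space must decide at each step which component to update. Mathé [14] drew the components independently from a distribution $\rho$ and optimized this *visiting scheme*. If the component mixing times have sum $\kappa$ and proportions $\sigma$, he obtained a mixing time $O(\kappa(1+H(\sigma)))$, where $H$ is the entropy.

Suppose now that the components sit at the vertices of a graph, and that the site being updated can only move along edges. The geometry then enters through the time needed to visit every site. We study the best choice of such a scheme among all reversible ones, and return to product chains in Section 5.

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and diameter $D$. A *weighting* $c$ assigns numbers $c_{xy}=c_{yx}\ge0$ to the edges, and possibly to loops, such that the edges of positive weight connect $V$. Put
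$$c_x:=\sum_y c_{xy},\qquad |c|:=\tfrac12\sum_x c_x .$$
The irreducible reversible chains on $G$ are exactly the walks with transitions $c_{xy}/c_x$. Let $\tau_A$ be the first time by which every vertex of $A$ has been visited, and let
$$T(c):=\max_x\mathbb E_x\tau_V,\qquad T^*:=\inf_c T(c).$$

We write $R_c(x,y)$ for the effective resistance and $R(c)$ for its maximum. The *Gaussian free field* pinned at $o$ is the centered Gaussian vector $\eta$ with $\eta_o=0$ and $\mathbb E(\eta_x-\eta_y)^2=R_c(x,y)$. The quantities
$$W_c(A):=\mathbb E\max_{x\in A}\eta_x,\qquad W(c):=W_c(V),\qquad \Psi(c):=|c|\,W(c)^2$$
do not depend on $o$. We put $\Psi^*:=\inf_c\Psi(c)$. Both $T$ and $\Psi$ are invariant under scaling of $c$, and neither increases when loops are deleted. Throughout, $C$ denotes universal constants which may change from line to line, and $\asymp$ means equality up to such constants.

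Computing $\Psi^*$ turns out to be a convex problem. Our main result, Theorem 1, states that $T^*\asymp\Psi^*$ and that, for every graph and every $0<\varepsilon<1/2$,
$$|T^*-\Psi^*|\le\varepsilon\Psi^*+D^2\exp(C\varepsilon^{-6}). \tag{1}$$
Theorem 2 gives the corresponding algorithm. When $T^*$ is of order $D^2$ we obtain only a constant factor, and the path shows that $T^*/\Psi^*$ need not tend to 1 in that case.

Earlier work on accelerating covering by weights mostly concerns particular local rules, see [10, 1]. David and Feige [6] proved that the minimum degree rule covers every graph in time $O(n^2)$. Such worst case bounds do not compare a rule with the optimum for the graph at hand. Bukh and Dubroff [5] study the different model of a steered walk.

Convex programs are known for the spectral gap [4] and for commute times [9]. Minimizing the largest commute time and using Matthews' bound approximates $T^*$ within a factor $O(\log n)$. We know of no better earlier guarantee for general graphs.

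For a *fixed* weighting, Ding, Lee and Peres [7] proved $T(c)\asymp\Psi(c)$. Zhai [21], extending work of Ding, proved $T(c)\sim\Psi(c)$ when hitting times are negligible against the cover time. We build on both results. A competing walk need not have negligible hitting times, however. Our main new step treats such walks by reweighting them with their own mean local times.

The maximum over starting points is essential. From a prescribed start, rapidly increasing weights along a Hamiltonian path would cover the graph in about $n$ steps.

We now collect the tools, referring to [2, 13] for networks. The function $R_c$ is a metric, and it does not increase when weights are increased. The Laplacian is $Lf(x):=\sum_yc_{xy}(f(x)-f(y))$. We run the walk in continuous time at rate one, which preserves expected cover times. The local time $\ell_x(t)$ is the time spent at $x$ up to time $t$, divided by $c_x$.

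Let $\tau$ be a stopping time of finite mean and $\nu$ the law of the position at time $\tau$. Counting the jumps into and out of each vertex shows that $g(x):=\mathbb E_o\ell_x(\tau)$ satisfies
$$\sum_xc_xg(x)=\mathbb E_o\tau,\qquad Lg=\delta_o-\nu. \tag{2}$$
In particular, if $\nu=\delta_o$, then $g$ is constant and $\mathbb E_o\tau=2|c|\,g(o)$.

For two points we have $W_c(\{x,y\})^2=R_c(x,y)/(2\pi)$, hence
$$R(c)\le2\pi W(c)^2. \tag{3}$$
The next lemma lists the Sudakov–Fernique inequality, Sudakov's minoration and Gaussian concentration, see [12].

**Lemma 1.**

1. *If $R_{c'}\le aR_c$ on $A\times A$, then $W_{c'}(A)^2\le aW_c(A)^2$.*
2. *If distinct points of $S$ have $R_c$-distance at least $\delta$, then $\delta\log|S|\le CW(c)^2$.*
3. *We have $\mathbb P(\max_x\eta_x\ge W(c)+u)\le e^{-u^2/(2R(c))}$ for $u\ge0$, and*
$$W_c(A_1\cup\dots\cup A_k)\le\max_iW_c(A_i)+\sqrt{2R(c)\log k}.$$

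For the walk started at $o$, let $\ell^t$ be the field of local times at the moment when $\ell_o$ first exceeds $t$. We recall the second Ray–Knight theorem [8] and Zhai's domination theorem [21].

**Lemma 2.** *Let $\eta$ be pinned at $o$ and independent of the walk, and let $s=\sqrt{2t}$.*

1. *The vectors $(2\ell^t_x+\eta_x^2)_x$ and $((\eta_x+s)^2)_x$ have the same law.*
2. *The vector $(\sqrt{2\ell_x^t})_x$ is stochastically dominated by $(\max\{\eta_x+s,0\})_x$.*

## 2. An auxiliary convex problem

We first study $\Psi^*$ without reference to the walk. For diagonal precision matrices, the following convexity is known in experimental design [11]. The general case reduces to that one.

**Lemma 3.** *For each nonempty $A\subset V$, the function $c\mapsto W_c(A)$ is convex, nonincreasing and homogeneous of degree $-1/2$.*

*Proof.* Homogeneity is clear, and monotonicity follows from Lemma 1(1).

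Let $L_0,L_1$ be the Laplacians of two weightings, with the row and column of $o$ removed. They are positive definite. Choose an invertible $B$ with $B^{\mathsf T}L_0B=I$ and $B^{\mathsf T}L_1B=\operatorname{diag}(\lambda_i)$. If $\xi$ is a standard Gaussian vector, then the field belonging to $(1-\theta)L_0+\theta L_1$ can be written as
$$B\operatorname{diag}(a(\theta))\,\xi,\qquad a_i(\theta)=(1-\theta+\theta\lambda_i)^{-1/2},$$
extended by zero at $o$.

The function $a\mapsto\mathbb E\max_{x\in A}(B\operatorname{diag}(a)\xi)_x$ is convex, and it is even in each coordinate. It is therefore nondecreasing in each $a_i\ge0$. Since each $a_i(\theta)$ is convex in $\theta$, so is the composition. □

Thus $\sqrt{\Psi^*}$ is the infimum of a convex function on the simplex $|c|=1$. Taking $A=\{x,y\}$ shows that $R(c)$ is convex as well.

Next we make all resistances small by reinforcing a few shortest paths. Related reinforcements were used for the spectral gap in [17]. The point here is that their number is bounded independently of $n$.

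**Lemma 4.** *For every weighting $c$ and $\delta>0$ one can construct, in polynomial time, a weighting $c^+\ge c$ with*
$$R(c^+)\le4\delta,\qquad |c^+|\le|c|+\frac{D^2}{\delta}\exp\Big(\frac{CW(c)^2}{\delta}\Big).$$

*Proof.* Greedily choose a maximal $\delta$-separated set $S$ for the metric $R_c$. By Lemma 1(2) it has at most $\exp(CW(c)^2/\delta)$ points. Join each of them to a fixed vertex $o$ by a shortest path in $G$, and add the weight $D/\delta$ to every edge of that path.

Each path costs at most $D^2/\delta$ and has resistance at most $\delta$. Every vertex is within resistance $\delta$ of $S$, hence now within resistance $2\delta$ of $o$. □

The order of $\Psi^*$ can often be read off from the graph metric. Let $N(r)$ be the largest size of a set whose points have mutual graph distances at least $r$.

**Proposition 1.** *For $0\le j\le\log_2D$ put $a_j:=\big(4^jN(2^j)\log N(2^j)\big)^{1/3}$. Then*
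$$C^{-1}\max_{1\le r\le D}r^2N(r)\log N(r)\le\Psi^*\le8\Big(\sum_ja_j\Big)^3 .$$
*In particular $\Psi^*\ge C^{-1}n\log n$.*

*Proof.* Let $|c|=1$, and let $S$ be an $r$-separated set of size $N=N(r)\ge2$. For $s\in S$ put $f_s:=\max\{r/2-\operatorname{dist}(s,\cdot),0\}$. These functions are 1-Lipschitz and have disjoint supports, so $\sum_s\langle f_s,Lf_s\rangle\le2$. At least half of them therefore have energy at most $4/N$.

For such an $s$ and any other $s'\in S$, Dirichlet's principle gives $R_c(s,s')\ge r^2N/16$. We obtain at least $\max\{2,N/2\}$ points with this mutual separation, and Lemma 1(2) yields the lower bound.

For the upper bound let $S_j$ be a maximal $2^j$-separated set and $N_j:=N(2^j)$. Then $S_0=V$, and $S_j$ is a single point once $2^j>D$. Join each point of $S_j$ to $S_{j+1}$ by a path of length less than $2^{j+1}$, and add the weight $\beta_j:=a_j/(2^jN_j)$ to the edges of this path. The resulting weighting has $|c|\le2\sum_j a_j$.

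At level $j$ there are at most $N_j$ paths. The increment of $\eta$ along each has variance at most $2^{j+1}/\beta_j$, so the expected maximum of these increments is at most $2a_j$. Summing over the levels gives $W(c)\le2\sum_ja_j$. □

## 3. Covering with a fixed visiting scheme

The first lemma is essentially contained in [7, 21]. We derive it in the form needed below.

**Lemma 5.** *Write $W=W(c)$, $R=R(c)$ and $s=\sqrt{2t}$. If $a\ge0$ and $s\ge a+W+\sqrt R$, then*
$$\mathbb P_o\Big(\min_x\sqrt{2\ell^t_x}\le a\Big)\le2\exp\Big(-\frac{(s-a-W-\sqrt R)^2}{2R}\Big). \tag{4}$$
*For $o\in A\subset V$ we have*
$$\mathbb E_o\ell_o(\tau_A)\ge\tfrac12W_c(A)^2. \tag{5}$$
*Moreover,*
$$\tfrac12\Psi(c)\le T(c)\le|c|\,(W+3\sqrt R)^2\le73\,\Psi(c). \tag{6}$$

*Proof.* On the event in (4) select a vertex $x$ attaining the minimum. An independent field satisfies $|\eta_x|\le\sqrt R$ with probability at least $1/2$. By Lemma 2(1), half of the probability in (4) is thus at most
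$$\mathbb P\big(\min_x|\eta_x+s|\le a+\sqrt R\big)\le\mathbb P\big(\max_x(-\eta_x)\ge s-a-\sqrt R\big).$$
Lemma 1(3) gives (4).

For $t>0$, the event $\ell_o(\tau_A)\le t$ means that $\ell^t$ is positive on $A$. By Lemma 2(2) and the symmetry of $\eta$, the variable $\ell_o(\tau_A)$ stochastically dominates $\frac12(\max_A\eta)^2$. Jensen's inequality gives (5).

Put $U:=\ell_o(\tau_V)$. By (2), the expected time to cover $V$ and then return to $o$ is $2|c|\,\mathbb EU$. It lies between $\mathbb E_o\tau_V$ and $2T(c)$, so (5) gives the first inequality in (6).

Integrating (4) with $a=0$ shows that the positive part of $\sqrt{2U}-W-\sqrt R$ has second moment at most $4R$. Hence $2\mathbb EU\le(W+3\sqrt R)^2$, which gives the second inequality. The third follows from (3). □

The factor $1/2$ in (6) comes from the return to the starting point. To remove it we compare $T(c)$ with the value of $\Psi$ at a different weighting. For the rest of this section let $c$ have no loops, fix $o$, and put
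$$g(x):=\mathbb E_o\ell_x(\tau_V).$$
This function must be large wherever the graph is locally hard to cover.

**Lemma 6.** *If $A$ has $R_c$-diameter at most $\delta$, then $g(x)\ge\frac12W_c(A)^2-\delta$ for all $x\in A$.*

*Proof.* Let $x,z\in A$. A walk from $x$ accumulates expected local time $R_c(x,z)$ at $x$ before it hits $z$. It has certainly covered $A$ once it has hit $z$ and covered $A$ afresh. With (5) this gives
$$\tfrac12W_c(A)^2\le\mathbb E_x\ell_x(\tau_A)\le\delta+\mathbb E_z\ell_x(\tau_A).$$
Now apply the strong Markov property to the walk from $o$ at its first visit to $A$. □

We shall multiply the weights by $g$, slightly increased. The next lemma shows that small resistances are then divided by the local value of the multiplier, up to an error of second order.

**Lemma 7.** *Let $\varepsilon>0$, $\gamma:=g+\varepsilon$ and $c'_{xy}:=c_{xy}(\gamma(x)+\gamma(y))/2$. Then*
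$$|c'|=\tfrac12\mathbb E_o\tau_V+\varepsilon|c|,\qquad R_{c'}(x,y)\le\frac{R_c(x,y)}{\gamma(x)}+\frac{R_c(x,y)^2}{2\varepsilon^2}.$$

*Proof.* We have $|c'|=\frac12\sum_xc_x\gamma(x)$, so the first assertion follows from (2).

Put $r:=R_c(x,y)$ and $\psi:=1/\gamma$. Let $u$ solve $Lu=\delta_x-\delta_y$ with $u(y)=0$, where $L$ is the Laplacian of $c$. Then $0\le u\le u(x)=r$. For an edge $e$, write $\nabla_e$ for the difference across $e$ and a bar for the average over its endpoints.

We apply Thomson's principle for $c'$ to the unit flow $c_e\nabla_eu$. Since $1/\bar\gamma_e\le\bar\psi_e$, we obtain
$$R_{c'}(x,y)\le\sum_ec_e\bar\psi_e(\nabla_eu)^2=\langle\psi u,Lu\rangle-\tfrac12\langle u^2,L\psi\rangle. \tag{7}$$
The equality follows from $\nabla(\psi u)=\bar\psi\nabla u+\bar u\nabla\psi$ and $2\bar u\nabla u=\nabla(u^2)$. The first term on the right equals $r/\gamma(x)$.

For the second term we use $1/a-1/b\le(b-a)/a^2$, valid for $a,b>0$. Together with (2) it yields
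$$L\psi(z)\le-\frac{L\gamma(z)}{\gamma(z)^2}\le\frac{\nu(z)}{\varepsilon^2},$$
where $\nu$ is the law of the last vertex covered. Thus the positive part of $L\psi$ has total mass at most $\varepsilon^{-2}$. Since $L\psi$ sums to zero, the same holds for its negative part. Hence $-\langle u^2,L\psi\rangle\le r^2\varepsilon^{-2}$, and (7) completes the proof. □

We arrive at the main estimate. It makes no assumption on the hitting times of the walk.

**Proposition 2.** *For every weighting $c$ and $0<\varepsilon<1/2$,*
$$\Psi^*\le(1+C\varepsilon)\,T(c)+D^2\exp(C\varepsilon^{-6}).$$

*Proof.* Delete the loops and scale $c$ so that $W(c)=1$. Then $|c|\le2T(c)$ by (6). The weighting $c'$ from Lemma 7 therefore satisfies
$$|c'|\le(\tfrac12+2\varepsilon)\,T(c). \tag{8}$$

A maximal $\varepsilon^3$-separated set for $R_c$ gives a partition of $V$ into cells $A_1,\dots,A_k$ of $R_c$-diameter at most $2\varepsilon^3$. By Lemma 1(2), $\log k\le C\varepsilon^{-3}$.

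Consider a cell with at least two points, and put $w:=W_c(A_i)\in(0,1]$. Since $2\varepsilon^3\le\varepsilon$, Lemma 6 shows that $\gamma\ge w^2/2$ on $A_i$. Lemma 7 then gives $R_{c'}\le(2/w^2+\varepsilon)R_c$ on $A_i\times A_i$. By Lemma 1(1),
$$W_{c'}(A_i)^2\le2+\varepsilon. \tag{9}$$
This also holds for cells with one point.

It remains to pass from the cells to their union. As $c'\ge\varepsilon c$, we have $W(c')^2\le1/\varepsilon$. Lemma 4, applied to $c'$ with $\delta=\varepsilon^5$, provides $c''\ge c'$ with
$$R(c'')\le4\varepsilon^5,\qquad|c''|\le|c'|+D^2\exp(C\varepsilon^{-6}).$$
Inequality (9) persists for $c''$. Lemma 1(3) now gives
$$W(c'')\le\sqrt{2+\varepsilon}+\sqrt{8\varepsilon^5\log k}\le\sqrt2+C\varepsilon .$$
The assertion follows from (8) and $\Psi^*\le|c''|W(c'')^2$. □

## 4. Optimizing the visiting scheme

We can now identify the optimum.

**Theorem 1.** *For every connected graph we have $\frac12\Psi^*\le T^*\le73\Psi^*$, and (1) holds for all $0<\varepsilon<1/2$. Consequently,*
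$$T^*=(1+o(1))\,\Psi^*$$
*along every sequence of connected graphs with $D^2=o(T^*)$. This includes every sequence with $D=o(\sqrt{n\log n})$.*

*Proof.* The first assertion follows from (6).

Let $W(c)=1$ and apply Lemma 4 with $\delta=\varepsilon^2$. By (6),
$$T(c^+)\le|c^+|\big(W(c^+)+3\sqrt{R(c^+)}\big)^2\le(1+6\varepsilon)^2\big(\Psi(c)+D^2\exp(C\varepsilon^{-2})\big). \tag{10}$$
Taking the infimum over $c$ bounds $T^*-\Psi^*$ from above. Proposition 2 and $T^*\le73\Psi^*$ bound $\Psi^*-T^*$ from above. Replacing $\varepsilon$ by a small constant multiple of itself gives (1).

The asymptotic formula follows from (1), and the last assertion follows from $\Psi^*\ge C^{-1}n\log n$. □

Some condition on the diameter is necessary. Dirichlet's principle gives $|c|R(c)\ge D^2$, so $T^*\ge D^2$ by the commute time identity. On a path with unit weights, the field is a Brownian motion observed at integer times. There we get $\Psi^*\le\frac2\pi D^2$.

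The proof is constructive. In the next statement we count arithmetic operations, square roots and standard Gaussian samples.

**Theorem 2.** *There is a randomized algorithm, polynomial in $n$ and $1/\varepsilon$, which, given a connected graph and $0<\varepsilon<1/2$, returns with probability at least $0.99$ a weighting $c$ such that*
$$T(c)\le CT^*\qquad\text{and}\qquad T(c)\le(1+\varepsilon)T^*+D^2\exp(C\varepsilon^{-6}). \tag{11}$$

*Proof.* We minimize $W$ on
$$\Delta:=\{c\in\mathbb R^E:\ |c|=1,\ c_e\ge\varepsilon/|E|\text{ for all }e\}.$$
Mixing any weighting with the uniform one shows that $\min_\Delta W^2\le\Psi^*/(1-\varepsilon)$. On $\Delta$ we have $1\le R(c)\le n|E|/\varepsilon$, and thus $W\ge(2\pi)^{-1/2}$.

Differentiating the Gaussian density gives, for an edge $e=xy$,
$$\frac{\partial W}{\partial c_e}=\tfrac12\,\mathbb E\Big[\big(R_c(x,y)-(\eta_x-\eta_y)^2\big)\max_z\eta_z\Big].$$
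One sample of $\eta$ thus gives an unbiased estimate of the gradient, with second moment at most $M^2$ for some $M$ polynomial in $n/\varepsilon$.

By Lemma 3, projected stochastic gradient descent applies. The average of $k$ iterates has expected excess at most $CM/\sqrt k$, see [15]. By Markov's inequality, polynomially many steps give $\Psi(c)\le(1+C\varepsilon)\Psi^*$ with probability at least $0.99$.

Now form $c^+$ from Lemma 4 with $\delta=\varepsilon^2R(c)$. Return $c^+$ if $|c^+|\le(1+\varepsilon)|c|$, and return $c$ otherwise. The first bound in (11) follows from (6).

For the second bound rescale so that $W(c)=1$. If $c^+$ is returned, or if $R(c)\le\varepsilon^2$, then the output has resistance diameter at most $8\pi\varepsilon^2$. By (6) its cover time is at most $(1+C\varepsilon)\Psi^*$, and Theorem 1 applies.

In the remaining case $\delta>\varepsilon^4$ and $c^+$ was rejected, so
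$$\varepsilon\Psi(c)=\varepsilon|c|<D^2\exp(C\varepsilon^{-4}).$$
Then $T(c)\le73\Psi(c)$ is bounded by the additive term in (11). Rescaling $\varepsilon$ completes the proof. □

Convexity also limits what can be gained by breaking a symmetry.

**Corollary 1.** *On every connected edge-transitive graph, the simple random walk satisfies (11) for all $0<\varepsilon<1/2$.*

*Proof.* Averaging a loopless weighting over the automorphism group produces a constant weighting. It preserves $|c|$ and, by Lemma 3, increases neither $W(c)$ nor $R(c)$. So constant weights attain $\Psi^*$, which gives the first bound. Averaging $c^+$ does not increase the middle term of (10). Together with Theorem 1 this gives the second bound. □

For example, the simple random walk covers the torus $\mathbb Z_m^2$ in time $(\frac4\pi+o(1))m^2\log^2m$, by [22]. Since $D\le m$, no choice of edge weights, however inhomogeneous, improves the constant $4/\pi$.

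**Corollary 2.** *Every connected graph satisfies*
$$T^*\le CnD\log(2n/D).$$
*If, for some $\alpha,b>0$, all balls of radius $r\le D$ contain at least $br^{2+\alpha}$ vertices, then $T^*$ is of order $n\log n$, with constants depending only on $\alpha$ and $b$.*

*Proof.* The open balls of radius $r/2$ around an $r$-separated set are disjoint. For $r\le D$ each contains at least $r/2$ vertices, so $N(r)\le2n/r$. Summation in Proposition 1 gives the first bound. Under the growth assumption $N(r)=O(nr^{-2-\alpha})$, hence $a_j^3=O(2^{-\alpha j}n\log n)$, and the second assertion follows in the same way. □

The first bound is attained, up to a constant, by a star whose legs are paths of equal length. To see this, take $r=D$ in Proposition 1. The torus $\mathbb Z_m^2$ shows that $\alpha=0$ cannot be allowed.

## 5. Application: product chains with a moving site

Each vertex $j$ now carries a finite set $X_j$ with at least two points, and an irreducible chain $P_j$ on it which is reversible with respect to $\pi_j$. All chains in this section are *lazy*, which means that their holding probabilities are at least $1/2$.

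As in [14], $\tilde P_j$ denotes the action of $P_j$ on the $j$-th coordinate of $X:=\prod_jX_j$, and $P_\rho:=\sum_j\rho_j\tilde P_j$. The mixing time $K(P)$ is the first time at which the worst variation distance from equilibrium is at most $1/(2e)$.

A *local visiting scheme* is a lazy irreducible reversible chain $Q$ on $G$. Denote its invariant law by $q$ and its cover time by $T(Q)$. It defines a chain $P_Q$ on $X\times V$. With probability $1/2$ this chain updates the component at the current site, and otherwise it moves the site according to $Q$. It is reversible with respect to $\Pi\otimes q$, where $\Pi:=\prod_j\pi_j$.

We use three known facts about reversible chains.

- The mixing time of a lazy chain and that of its continuous time version are both comparable, up to universal factors, to the largest expected hitting time of a set of measure at least $1/4$, see [16, 19].
- If the worst variation distance at time $t$ is at most $\varepsilon/4$, then at time $2t$ every transition probability is at least $1-\varepsilon$ times its equilibrium value, see [13, Lemma 6.17].
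- The continuous time semigroup satisfies $\|\sup_{r\ge0}|H_rf|\,\|_2\le2\|f\|_2$, see [20].

The next proposition extends estimates for lamplighter chains [18, 23] to arbitrary reversible schemes and unequal components. The use of the maximal inequality follows [3].

**Proposition 3.** *Every local visiting scheme satisfies $K(P_Q)\asymp T(Q)+K(P_q)$.*

*Proof.* We work with the generator $2(P_Q-I)$ and put $H^j_s:=e^{s(P_j-I)}$. The site then moves with generator $Q-I$. Let $t_j$ be the time it spends at $j$ up to time $t$. Given its path, the components are independent with laws $H^j_{t_j}(x_j,\cdot)$, where $x$ is the initial configuration. The continuous time version of $P_q$ has the same description with $tq_j$ in place of $t_j$.

*Upper bound.* The weighting $c_{xy}=q_xQ(x,y)$ has $|c|=1/2$, and $W(c)^2\le4T(Q)$ by (6). Let $t=100u$ with $u\ge C(T(Q)+K(P_q))$.

By (2) and Markov's inequality, the local time at the initial site reaches $u$ by time $t$ with probability at least $0.99$. By (3) and (4) with $a=s/2$, all local times then exceed $u/4$, except with probability $0.01$. So with probability at least $0.98$ we have $t_j\ge tq_j/400$ for all $j$.

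Running some components for longer does not increase the distance from $\Pi$. On this event the conditional law of the components is therefore within $0.01$ of $\Pi$. The law of the site is within $0.01$ of $q$, because hitting times are at most $T(Q)$. The total distance is at most $0.04$.

*Lower bound.* Put $\varepsilon=1/200$. Choose $t\le CK(P_Q)$ such that all transition probabilities at time $t$ are at least $1-\varepsilon$ times their equilibrium values. For functions $\varphi_j\ge0$ on $X_j$ and every initial state this implies
$$\mathbb E\prod_jH^j_{t_j}\varphi_j(x_j)\ge(1-\varepsilon)\prod_j\pi_j(\varphi_j). \tag{12}$$

Let $\lambda_j$ be the spectral gap of $P_j$. Choose a corresponding eigenfunction $f_j$ and a point $x_j$ with $\max|f_j|=f_j(x_j)=1$. With $\varphi_j=1-f_j$ we get
$$\mathbb E\prod_j(1-e^{-\lambda_jt_j})\ge1-\varepsilon. \tag{13}$$
The product vanishes unless all sites have been visited. Since (13) holds for every initial site, $T(Q)\le t/(1-\varepsilon)$.

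Now start the site from $q$ and put $u_j:=tq_j/\varepsilon$, so that $\mathbb P(t_j>u_j)\le\varepsilon$. For numbers $p_j\in[0,1]$, Markov's inequality applied to $\sum_jp_j\mathbf 1_{\{t_j>u_j\}}$ gives
$$\mathbb E\prod_j\big(1-p_j\mathbf 1_{\{t_j\le u_j\}}\big)\le2\varepsilon+\exp\Big(-\frac12\sum_jp_j\Big). \tag{14}$$
Taking $p_j=e^{-\lambda_ju_j}$ and using (13), we find $\sum_je^{-\lambda_ju_j}\le7\varepsilon$.

Let $\delta_j$ be the worst variation distance of component $j$ at time $2u_j$. Choose new points $x_j$ and sets $A_j$ with $H^j_{2u_j}(x_j,A_j)-\pi_j(A_j)=\delta_j$, and put
$$h_j:=\sup_{r\ge u_j}\big|H_r^j\mathbf 1_{A_j}-\pi_j(A_j)\big|\in[0,1].$$
The maximal inequality gives $\pi_j(h_j)\le e^{-\lambda_ju_j}$. For $s\le u_j$, the choice $r=2u_j-s$ shows that $H^j_sh_j(x_j)\ge\delta_j$.

We apply (12) with $\varphi_j=1-h_j$, and (14) with $p_j=\delta_j$. This yields
$$\exp\Big(-\frac12\sum_j\delta_j\Big)\ge(1-\varepsilon)(1-7\varepsilon)-2\varepsilon\ge0.95 .$$
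Hence $\sum_j\delta_j<1/(2e)$. The continuous time version of $P_q$ is thus mixed at time $2t/\varepsilon$, and $K(P_q)\le Ct$. □

The two terms can be optimized simultaneously, so that the cost of moving locally is additive.

**Theorem 3.** *For every connected graph and all lazy irreducible reversible components with at least two states,*
$$\inf_QK(P_Q)\asymp T^*+\inf_\rho K(P_\rho),$$
*where $Q$ ranges over the local visiting schemes.*

*Proof.* The lower bound follows from Proposition 3. For the upper bound take any positive probability vector $\rho$ and any loopless weighting $c$ with $\sum_xc_x=1$. Put
$$q_x:=\tfrac12(c_x+\rho_x),\qquad Q(x,y):=\frac{c_{xy}}{4q_x}\quad(y\ne x),$$
with the remaining mass on the diagonal. This is a local visiting scheme with invariant law $q$.

Its weighting has $\Psi$-value $4\Psi(c)$, so $T(Q)\le CT(c)$ by (6). Since $q\ge\rho/2$, the continuous time description gives $K(P_q)\le CK(P_\rho)$. Now apply Proposition 3. □

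Combining the weights from Theorem 2 with Mathé's distribution $\rho$ gives an explicit local scheme with mixing time $O\big(T^*+\kappa(1+H(\sigma))\big)$.

Suppose finally that the component mixing times are bounded. This holds for lazy Metropolis samplers of a separable energy with bounded directional amplitude and a fixed minorization, as in [14, Sect. 5]. Then $\inf_\rho K(P_\rho)=O(n\log n)$, and the best local sampler has mixing time of order $T^*$. On a two-dimensional torus with $n$ sites this order is $n\log^2n$. On complete binary trees, and on tori of fixed dimension at least three, it is $n\log n$, the same as for freely chosen sites.
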